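# Learning Policies from Sample Path Optimal Values in Stochastic Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite horizon stochastic dynamic programs with known dynamics, bounded total cost, arbitrary state and action spaces, and i.i.d. disturbances whose law is known only through sample paths. Suppose that the disturbances take values in a finite set $\Xi$. We show, for each individual program, that few paths suffice to learn a near-optimal policy under every law if and only if few paths give the sample path optimal value a small bias under every law. The two sample sizes agree up to a factor polynomial in the horizon, the inverse accuracy and $\log|\Xi|$. Beyond that size, the error probability of a randomized policy decays exponentially, with an exponent that depends only on the accuracy. A factor nearly linear in $\log|\Xi|$ is unavoidable, and for countably infinite $\Xi$ the equivalence fails even with one period. The results concern sample size, not computing time.

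*Keywords:* stochastic dynamic programming; sample path optimization; infinite action spaces; ordinal optimization; sample complexity.

*2020 Mathematics Subject Classification:* Primary 90C39. Secondary 90C15; 68Q32.

## 1. Introduction

Suppose that a stochastic dynamic program has known dynamics and costs, but that the law of its disturbances is available only through sample paths. One may then ask for the optimal value or for a good policy. Fu and Jin (2005), building on ordinal optimization (Ho et al. 1992, Dai 1996), argued that the second task is the easier one. For finite state and action spaces and simulated trees, they proved that the probability of a wrong first action decays exponentially, whereas value estimates converge at the square root rate. They left open the rate for infinite state spaces and the treatment of infinite action spaces.

With large action spaces, the main question is how many paths are needed before any good policy can be found. We answer it for every program with finitely many possible disturbances, up to polynomial factors and in terms of the value alone. Unlike Fu and Jin, we assume known dynamics, so an observed disturbance can be applied in any state.

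Let the horizon be $T$, let total costs lie in $[0,1]$, and let the disturbances be i.i.d. in a set $\Xi$. Let $\beta_n$ be the largest bias, over all laws, of the sample path optimal value computed from $n$ paths. Our results are as follows.

- For finite $\Xi$ and $N\ge 560\,nT^3\varepsilon^{-3}\log|\Xi|$, we construct from $N$ paths a randomized policy that is $(2\beta_n+\varepsilon)$-optimal except with probability $\exp(-N\varepsilon^2/9)$. Conversely, any procedure that learns good policies under all laws forces $\beta_n$ to be small (Theorem 3.2).
- Policies can be much harder than values. There are programs whose optimal value is known to within $1/20$ without data, but for which a good policy needs order $T\log|\Xi|$ paths, up to a logarithmic factor (Theorem 3.3).
- For countably infinite $\Xi$, the sample path optimal value can have bias $O(\sqrt{\log n/n})$ under all laws while no procedure is uniformly consistent (Theorem 3.4).

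The policy in the first result is not the sample path optimal policy, which can need order $|\Xi|$ paths. It is a mixture of policies planned for fitted laws.

Existing policy guarantees use the size or structure of the problem. This is so for sample average approximation (Kleywegt et al. 2002, Shapiro and Nemirovski 2005), for inventory models (Qin et al. 2026), and for the bounds of Wan et al. (2024), which grow with the effective dimension of the disturbance set. For finite discounted models, Pla et al. (2026) and Zurek and Chen (2026) obtain the same worst-case rates for values and for policies. Such direct analyses are sharper than ours where they apply, but they do not compare the two tasks for a given program.

The closest work is in learning theory. Shalev-Shwartz et al. (2010) characterize the learnability of one-period problems by the existence of a stable, asymptotically empirically optimal rule. They also show that learnability implies convergence of the empirical optimal value, and our converse adapts their argument. The other direction is known for binary classification, through the equivalence of learning and refutation (Vadhan 2017, Kothari and Livni 2018), which relies on randomizing labels. To our knowledge it has not been settled for general costs, even with one period. Austin and Tao (2010) found a related gap between testing and local repair of hypergraph properties.

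Several of our tools are borrowed. The test statistic is the optimality gap estimator of Mak et al. (1999). Fitting a model to pass tests that depend on the model follows Sandroni (2003) and Dwork et al. (2021). Conditioning on a random number of coordinates is the idea behind correlation rounding (Raghavendra and Tan 2012). The exponential bound combines bagging (Breiman 1996) with a conditioning argument of Csiszár (1984). Related passages from expected to high-probability bounds appear in Aden-Ali et al. (2023) and Dughmi et al. (2025). Theorem 3.4 uses the complexes of Januszkiewicz and Świątkowski (2006), which Brukhim et al. (2022) brought into learning theory to construct unlearnable classes.

Section 2 sets up the problem, Section 3 gives the bounds, and Section 4 treats some variants. The longer proofs are in the appendices.

## 2. Problem Setting

The system starts in a fixed state $X_1=x_1$. In period $k=1,\dots,T$, the decision maker chooses an action $A_k$ from a nonempty set $\mathcal A_k(X_k)$. A disturbance $\xi_k$ then occurs, and

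(i) a cost $c_k(X_k,A_k,\xi_k)\ge0$ is incurred, and

(ii) the state becomes $X_{k+1}=f_k(X_k,A_k,\xi_k)$.

The functions $c_k$ and $f_k$ are known, and the state and action spaces are arbitrary sets. Any discount factor is absorbed into $c_k$. We assume that the total cost of every feasible trajectory is at most one. The disturbances are i.i.d. with an unknown law $\nu$ on a finite or countable set $\Xi$, where $|\Xi|\ge2$.

A deterministic policy chooses $A_k$ as a function of $\xi_1,\dots,\xi_{k-1}$. A policy is a countable mixture of deterministic policies, so no measurability questions arise. Let $C(\pi,\xi)\in[0,1]$ be the total cost of $\pi$ on the path $\xi\in\Xi^T$, averaged over the mixture.

For a law $\mu$ on $\Xi$, write $\mu^m$ for its $m$-fold product and $\mu^m(g)$ for the mean of $g$ under $\mu^m$. Define the expected cost, optimal value and loss by

$$J_\mu(\pi)=\mu^T\big(C(\pi,\cdot)\big),\qquad J^*_\mu=\inf_\pi J_\mu(\pi),\qquad \ell_\mu(\pi)=J_\mu(\pi)-J^*_\mu .$$

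A *sample path* is an independent copy of $(\xi_1,\dots,\xi_T)$. Given $n$ paths, let $\hat\nu_n$ be the empirical law of their $nT$ disturbances. The *sample path optimal value* is $\widehat J_n=J^*_{\hat\nu_n}$, which backward induction produces when expectations are replaced by sample means. A *procedure* maps $N$ paths to a policy $\hat\pi$. We compare

$$\beta_n=\sup_\nu\big|E\widehat J_n-J^*_\nu\big|\qquad\text{with}\qquad \rho_N=\inf_{\text{procedures}}\ \sup_\nu E\,\ell_\nu(\hat\pi). \tag{1}$$

Both suprema are over all laws on $\Xi$, with the program held fixed.

A small bias does not make the sample path optimal policy good. Take $T=1$, a finite $\Xi$ and $\theta\in(0,1)$. Let the actions be the subsets $a\subseteq\Xi$, with cost $(1-\theta)\mathbf 1\{\xi\notin a\}+\theta|a|/|\Xi|$. Every optimal value lies in $[0,\theta]$, so $\beta_n\le\theta$. An empirically optimal set contains only observed points. Under the uniform law its loss is therefore at least $(1-\theta)(1-n/|\Xi|)-\theta$.

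Throughout, logarithms are natural and $D(\cdot\|\cdot)$ is relative entropy.

## 3. Sample Path Probability Error Bounds

We first describe the procedure. Fix $n$, put $m=nT$, and read $y\in\Xi^m$ as $n$ paths $y^1,\dots,y^n$. Let $V:\Xi^m\to[0,1]$ be an estimator of the optimal value, the main example being $V=\widehat J_n$. Fix $\gamma>0$, and for each law $\mu$ choose a policy $\pi_\mu$ with $\ell_\mu(\pi_\mu)\le\gamma$. Define the gap statistic

$$G_\mu(y)=\frac1n\sum_{i=1}^nC(\pi_\mu,y^i)-V(y)\in[-1,1]. \tag{2}$$

If $V$ is nearly unbiased, then $G_\mu$ has a small mean under $\mu$. If $\pi_\mu$ is poor for the true law, then $G_\mu$ has a large mean under $\nu$. A poor policy thus supplies a direction in which to correct the model.

Start from a strictly positive law $\mu_1=\nu_0$ and fix $\eta>0$. In each round $t=1,\dots,R$, proceed as follows.

(i) Form the law $P_t(y)\propto\mu_t^m(y)\exp\{\eta G_{\mu_t}(y)\}$ on $\Xi^m$.

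(ii) Draw $j$ uniformly from $\{1,\dots,m\}$, and take $j-1$ unused observations $\zeta_1,\dots,\zeta_{j-1}$.

(iii) Set $\mu_{t+1}(u)=P_t(y_j=u\mid y_1=\zeta_1,\dots,y_{j-1}=\zeta_{j-1})$.

The output $\hat\pi$ is the uniform mixture of $\pi_{\mu_1},\dots,\pi_{\mu_R}$, averaged over the draws in step (ii). At most $nR$ paths are used. Backward induction allows each $\pi_\mu$ to be Markov, in which case $\hat\pi$ is a mixture of Markov policies.

**Lemma 3.1:** Suppose that $D(\nu\|\nu_0)\le d$ with $d>0$, and that for some $\sigma>0$, every law $\mu$ and every $\eta>0$,

$$\log\mu^m\big(e^{\eta G_\mu}\big)\le\eta\,\mu^m(G_\mu)+\eta^2\sigma^2/2. \tag{3}$$

Put $\Delta_t=\nu^m(G_{\mu_t})-\mu_t^m(G_{\mu_t})$. With $\eta=\sqrt{2md/(R\sigma^2)}$,

$$\frac1R\sum_{t=1}^RE\Delta_t\le\sigma\sqrt{\frac{2md}{R}} .$$

*Proof.* The ratio $\mu_{t+1}/\mu_t$ lies between $e^{-2\eta}$ and $e^{2\eta}$, so all relative entropies below are finite. Condition on the first $t-1$ rounds. The new observations have law $\nu$, so

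$$
\begin{aligned}
D(\nu\|\mu_t)-E\,D(\nu\|\mu_{t+1})
&=\frac1m\sum_{j=1}^mE_{y\sim\nu^m}\log\frac{P_t(y_j\mid y_1,\dots,y_{j-1})}{\mu_t(y_j)}\\
&=\frac1m\,E_{y\sim\nu^m}\log\frac{P_t(y)}{\mu_t^m(y)}\\
&=\frac1m\Big[\eta\,\nu^m(G_{\mu_t})-\log\mu_t^m\big(e^{\eta G_{\mu_t}}\big)\Big]\\
&\ge\frac1m\Big[\eta\Delta_t-\frac{\eta^2\sigma^2}{2}\Big].
\end{aligned}
$$

Take expectations and sum over $t$. The left side sums to at most $d$. Hence $R^{-1}\sum_tE\Delta_t\le md/(\eta R)+\eta\sigma^2/2$, which equals the stated bound. □

**Remark 3.1:** Hoeffding's lemma gives (3) with $\sigma^2=1$ for every $V$. For $V=\widehat J_n$ we may also take $\sigma^2=T/n$.

To see this, change one coordinate of $y$. The average in (2) moves by at most $1/n$. The law $\hat\nu_n$ moves by at most $1/m$ in total variation, so $\hat\nu_n^T$ moves by at most $T/m=1/n$, and hence so does $\widehat J_n$. Thus $G_\mu$ has differences bounded by $2/n$. The moment generating function form of McDiarmid's (1989) inequality bounds the centered log-moment generating function by $\eta^2m(2/n)^2/8=\eta^2T/(2n)$.

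**Theorem 3.1:** Let $\Xi$ be finite or countable, and let $D(\nu\|\nu_0)\le d$ with $d>0$. Suppose that $|\mu^m(V)-J^*_\mu|\le\beta$ for every law $\mu$. With $\eta$ as in Lemma 3.1, the procedure uses at most $nR$ paths and satisfies

$$E\,\ell_\nu(\hat\pi)\le2\beta+\gamma+\sqrt{\frac{2nTd}{R}} .$$

For $V=\widehat J_n$ and $\beta=\beta_n$, the last term can be replaced by $\sqrt{2\min(n,T)\,Td/R}$.

*Proof.* For every law $\mu$,

$$\mu^m(G_\mu)=J_\mu(\pi_\mu)-\mu^m(V)\le\beta+\gamma,\qquad \nu^m(G_\mu)=J_\nu(\pi_\mu)-\nu^m(V)\ge\ell_\nu(\pi_\mu)-\beta .$$

Therefore $\ell_\nu(\pi_{\mu_t})\le2\beta+\gamma+\Delta_t$. Average over $t$ and apply Lemma 3.1 and Remark 3.1. □

For finite $\Xi$ and uniform $\nu_0$, every law satisfies the entropy condition with $d=\log|\Xi|$.

The next lemma turns any uniform bound on expected loss into an exponential bound. Let $\mathcal P$ be a procedure that uses $k$ paths. Given $N$ paths, define the *bagged* policy $\bar\pi$ as follows: draw $kT$ of the $NT$ observed disturbances with replacement, apply $\mathcal P$ to them, and follow the resulting policy. The resampling is part of the randomization of $\bar\pi$.

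**Lemma 3.2:** Suppose that $\mathcal P$ has expected loss at most $\rho$ under every law. Let $N>k+1$ and put $\delta=T(k+1)/N$. Then

(a) $\beta_N\le\rho+\delta$;

(b) for every $\nu$ and $\varepsilon>0$,

$$P\big(\ell_\nu(\bar\pi)>\rho+2\delta+\varepsilon\big)\le\exp\{-(N-k-1)\varepsilon^2/2\}.$$

*Proof.* See Appendix A. □

Our main result combines these bounds. It says that the bias of the sample path optimal value determines, up to polynomial factors, when good policies become learnable. From then on, the error probability decays at a rate that does not depend on the program.

**Theorem 3.2:** Let $\Xi$ be finite.

(a) Let $n\ge1$, $0<\varepsilon<1$ and $N\ge560\,nT^3\varepsilon^{-3}\log|\Xi|$. There is a procedure using $N$ paths whose output $\bar\pi$ satisfies, for every $\nu$,

$$P\big(\ell_\nu(\bar\pi)>2\beta_n+\varepsilon\big)\le\exp(-N\varepsilon^2/9).$$

(b) For all $n,k\ge1$, we have $\beta_n\le\rho_k+T(k+1)/n$.

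*Proof.* (a) Put $x=T^2\varepsilon^{-2}\log|\Xi|$, so that $x\ge\log2$. Apply Theorem 3.1 with $V=\widehat J_n$, uniform $\nu_0$, $\gamma=\varepsilon/8$ and $R=\lceil32x\rceil$. This gives a procedure with $k=nR$ paths and expected loss at most $2\beta_n+3\varepsilon/8$ under every law.

We have $k+1\le n(32x+2)\le35nx$, so $N\ge16T(k+1)/\varepsilon$. It follows that $2\delta\le\varepsilon/8$ and $N-k-1\ge15N/16$. Lemma 3.2(b), applied with $\varepsilon/2$, bounds the probability by $\exp(-15N\varepsilon^2/128)\le\exp(-N\varepsilon^2/9)$.

(b) This is trivial for $n\le k+1$, and otherwise follows from Lemma 3.2(a). □

**Remark 3.2:** Theorem 3.2 yields a false selection bound of the kind studied by Fu and Jin, now with arbitrary action spaces. Suppose that every policy starting with an action other than $a_1$ has loss at least $\Delta\in(0,1]$. Suppose also that $\beta_n\le\Delta/10$, and take $\varepsilon=\Delta/4$ in part (a). A mixture with loss at most $0.45\Delta$ gives $a_1$ probability at least $0.55$. So the most probable first action of $\bar\pi$ differs from $a_1$ with probability at most $\exp(-N\Delta^2/144)$.

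**Corollary 3.1:** Let $\Xi$ be finite. Define $n_{\rm val}(\varepsilon)=\min\{n\ge1:\beta_n\le\varepsilon\}$ and $n_{\rm pol}(\varepsilon)=\min\{N\ge1:\rho_N\le\varepsilon\}$. Then

$$n_{\rm val}(2\varepsilon)\le\Big\lceil\frac{T\,(n_{\rm pol}(\varepsilon)+1)}{\varepsilon}\Big\rceil,\qquad n_{\rm pol}(3\varepsilon)\le n_{\rm val}(\varepsilon)\Big\lceil\frac{2T^2\log|\Xi|}{\varepsilon^2}\Big\rceil .$$

*Proof.* The first inequality is Theorem 3.2(b). The second is Theorem 3.1 with $\gamma\downarrow0$. □

In particular, consider any family of programs whose horizons and disturbance bit lengths grow polynomially. Policies can be learned from polynomially many paths exactly when polynomially many paths make the bias of $\widehat J_n$ small.

The factor $\log|\Xi|$ is not an artifact of the proof. In the next result all optimal values lie in $[0,\theta]$, so $\beta_n\le\theta$ for every $n$.

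**Theorem 3.3:** Let $0<\theta\le1/20$.

(a) For all integers $T\ge2$ and $r\ge64$, there is a program with horizon $T$, finite state and action spaces, and $\log|\Xi|\le3r\log(Tr/\theta)$, such that

$$\sup_\nu J^*_\nu\le\theta\qquad\text{and}\qquad\rho_N\ge3/4\quad\text{for all }N\le Tr/2304 .$$

The lower bound remains valid if $\nu$ is known to satisfy $D(\nu\|\nu_0)\le r\log(2^{16}/\theta)$, with $\nu_0$ uniform.

(b) For each integer $s\ge64$, there is a program with finite state space, finite $\Xi$, two actions per period and horizon at most $400s^2/\theta$, such that $\sup_\nu J^*_\nu\le\theta$ and $\rho_N\ge2/3$ whenever $N+1\le2^{-15}s$.

*Proof.* See Appendix B. □

**Remark 3.3:** Take $\theta=1/20$ and $n=1$. Theorem 3.1 reaches loss $1/5$ with $O(Td)$ paths, and part (a) shows that order $Td$ paths can be necessary. So at $n=1$ and fixed accuracy, Theorem 3.1 has the optimal dependence on both $T$ and $d$. We do not claim that its powers of $T$ are optimal for larger $n$.

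The programs above have at least two periods. The equivalence can fail with a single period when $\Xi$ is infinite.

**Theorem 3.4:** There is a one-period program with countable action and disturbance sets such that, for all $n,N\ge1$,

$$\beta_n\le7\sqrt{\frac{\log(2n)}{n}}\qquad\text{and}\qquad\rho_N\ge\frac12 .$$

*Proof.* See Appendix C. □

Thus uniform convergence of the empirical optimal value, which is necessary for learnability in the setting of Shalev-Shwartz et al. (2010), is not sufficient.

## 4. Extensions

The proofs of Theorems 3.1 and 3.2 use only that $C(\pi,\cdot)$ takes values in $[0,1]$. This gives three variants.

- **Restricted policies and dependent disturbances.** Both theorems hold when $J^*_\mu$ is the infimum over any prescribed class of policies, with mixtures allowed as output. This includes partial observation. Treating a whole path as one disturbance in $\Xi^T$ then allows arbitrary dependence across periods. In that case $\widehat J_n$ is the infimum over the class of the sample mean of total cost, and the bias must be bounded over all laws of the path.

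- **Continuous disturbances.** Suppose that the action sets do not depend on the state. Suppose also that rounding disturbances to a finite set changes the total cost of every action sequence by at most $\delta$. Any measurable policy can be imitated in the rounded program by drawing a disturbance from $\nu$ conditioned on the observed cell. So a policy learned for the rounded program loses at most $2\delta$ more in the original one. If disturbances lie in $[0,1]^p$ and total cost is $\lambda$-Lipschitz in the supremum norm of the path, then $\log|\Xi|$ becomes $p\log\lceil\lambda/\delta\rceil$, whatever the dimension of the actions.

- **Other benchmarks.** Let $V:\Xi^T\to[0,1]$ satisfy $J^*_\mu\le\mu^T(V)$ for every $\mu$. The proof of Theorem 3.1 with $n=1$ gives $EJ_\nu(\hat\pi)\le\nu^T(V)+\gamma+\sqrt{2Td/R}$. For example, suppose that rewards lie in $[0,1]$, that $\Xi$ is finite, and that for every known law some policy earns a fixed fraction of the expected hindsight optimum. Then the same guarantee holds in expectation, up to an additive $\varepsilon$, from $O(T\varepsilon^{-2}\log|\Xi|)$ paths.

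Our procedure needs a planner for known laws and exact conditioning under $P_t$, and it is not computationally efficient in general. The best powers of $T$ in Corollary 3.1 remain open, as does the best dependence on $|\Xi|$ for one-period problems.

## Appendix A. Proof of Lemma 3.2

List the observed disturbances as $Y=(Y_1,\dots,Y_{NT})$. Let $I$ and $I'$ be independent lists of $kT$ and $T$ indices, drawn uniformly with replacement. Given $I$, let $I''$ be a uniformly chosen list of $T$ distinct indices that do not occur in $I$. All these lists are independent of $Y$.

Given $I$, the probability that $I'$ contains a repeat or meets $I$ is at most $T(kT+T)/(NT)=\delta$. Conditionally on the opposite event, $I'$ has the law of $I''$. Hence

$$\text{the laws of }(I,I')\text{ and }(I,I'')\text{ are within }\delta\text{ in total variation.} \tag{4}$$

For fixed $Y$, the entries of $Y_I$ and $Y_{I'}$ are i.i.d. with law $\hat\nu_N$. The hypothesis, applied to this law, gives

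$$E\big[C(\mathcal P(Y_I),Y_{I'})\mid Y\big]\le\widehat J_N+\rho. \tag{5}$$

*Proof of (a).* The list $Y_{I''}$ has law $\nu^T$ and is independent of $Y_I$. By (4) and (5),

$$J^*_\nu\le E\,C(\mathcal P(Y_I),Y_{I''})\le E\widehat J_N+\rho+\delta .$$

Also, every policy $\pi$ satisfies $E\widehat J_N\le E\,C(\pi,Y_{I'})\le J_\nu(\pi)+\delta$. Together these give $|E\widehat J_N-J^*_\nu|\le\rho+\delta$.

*Proof of (b).* Fix a policy $\pi$ and define

$$g(y,\xi)=C(\mathcal P(y),\xi)-C(\pi,\xi)\in[-1,1],\qquad F(Y)=J_\nu(\bar\pi)-J_\nu(\pi).$$

Since $\widehat J_N\le J_{\hat\nu_N}(\pi)$, relations (4) and (5) give, for every $Y$,

$$E\big[g(Y_I,Y_{I''})\mid Y\big]\le\rho+2\delta. \tag{6}$$

Let $B=\{F(Y)>\rho+2\delta+\varepsilon\}$, and assume that $P(B)=e^{-\Lambda}>0$. Let $\widetilde P$ be the law conditioned on $B$, with expectation $\widetilde E$. The function $F$ is symmetric, so $Y$ is exchangeable under $\widetilde P$. Put

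$$\kappa_j=\widetilde E\,D\big(\widetilde P(Y_j\in\cdot\mid Y_1,\dots,Y_{j-1})\,\big\|\,\nu\big).$$

The chain rule gives $\sum_j\kappa_j=\Lambda$. Exchangeability and convexity of relative entropy give $\kappa_j\le\kappa_{j+1}$. Therefore

$$\kappa_j\le\frac{\Lambda}{(N-k-1)T}\qquad\text{for }j\le(k+1)T .$$

Fix $I$ and $I''$, and suppose that $I$ contains $s\le kT$ distinct indices. Under $\widetilde P$, the expected relative entropy of the conditional law of $Y_{I''}$ given $Y_I$, with respect to $\nu^T$, is

$$\kappa_{s+1}+\dots+\kappa_{s+T}\le\frac{\Lambda}{N-k-1} .$$

Now $F(Y)$ is the average over $I$ of $\nu^T(g(Y_I,\cdot))$. Pinsker's inequality, Jensen's inequality and (6) yield

$$\rho+2\delta+\varepsilon\le\widetilde EF(Y)\le\widetilde E\,g(Y_I,Y_{I''})+\sqrt{\frac{2\Lambda}{N-k-1}}\le\rho+2\delta+\sqrt{\frac{2\Lambda}{N-k-1}} .$$

Thus $\Lambda\ge(N-k-1)\varepsilon^2/2$. Finally, let $J_\nu(\pi)$ decrease to $J^*_\nu$. The events $B$ increase to the event in (b). □

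## Appendix B. Proof of Theorem 3.3

For $s\ge64$, put $K=\lfloor s^2/32\rfloor$, so that $K\ge s^2/64$.

**Lemma B1:** Let $U\subseteq\{1,\dots,K\}$ with $|U|\ge K/2$. Two independent lists, each of $s$ independent uniform indices in $\{1,\dots,K\}$, share an element of $U$ with probability at least $7/8$.

*Proof.* Put $u=|U|/K$. Let $Z$ count the pairs of positions, one from each list, that hold the same element of $U$. Then $EZ=s^2u/K\ge16$. Indicators of pairs with no common position are independent, so $\operatorname{Var}Z\le EZ+2s^3u/K^2$. By Chebyshev's inequality,

$$P(Z=0)\le\frac1{EZ}+\frac2{su}\le\frac18 .\qquad\square$$

Both programs concern stocking at most $M$ items, where $M$ is chosen below. The items are the pairs in $\{1,\dots,K\}\times\{1,\dots,S\}$, where $S=\lceil64M/K\rceil$. The hard laws have hidden labels $\omega_1,\dots,\omega_K$, independent and uniform on $\{1,\dots,S\}$. Given the labels, a *random item* is $(j,\omega_j)$ with $j$ uniform.

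**Lemma B2:** Condition on observations that contain at most $K/4$ random items and are otherwise independent of the labels. Let $H$ be a set of at most $M$ items, chosen from these observations and independent randomness. With probability at least $15/16$, the set $U=\{j:(j,\omega_j)\notin H\}$ has at least $K/2$ elements.

*Proof.* The labels of unobserved indices remain uniform and independent of $H$. The expected number of such indices with $(j,\omega_j)\in H$ is at most $M/S\le K/64$. By Markov's inequality, this number exceeds $K/4$ with probability at most $1/16$. □

*Proof of (a).* Take $s=r\lfloor T/2\rfloor\ge Tr/3$ and $M=\lceil T^2r^2/(2\theta)\rceil$. A disturbance is a list of $r$ items. The only decision is made in period 1, and is a set $H$ of at most $M$ items. The total cost is one if some item outside $H$ appears in two different periods, and zero otherwise. The state records $H$, the items seen so far, and whether the cost has been paid.

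We have $K\ge T^2r^2/576$ and $M\le T^2r^2/\theta$. Hence $S\le2^{16}/\theta$ and $KS\le65T^2r^2/\theta$. It follows that $\log|\Xi|=r\log(KS)\le3r\log(Tr/\theta)$.

For an arbitrary law, let $p_i$ be the probability that item $i$ appears in a disturbance, so that $\sum_ip_i\le r$. The set $H=\{i:p_i>r/M\}$ is feasible, and its expected cost is at most

$$\binom T2\sum_{i\notin H}p_i^2\le\frac{T^2r^2}{2M}\le\theta .$$

Now let each disturbance consist of $r$ independent random items. For every choice of labels, this law has relative entropy $r\log S$ with respect to the uniform law. If $N\le Tr/2304$, the data contain at most $K/4$ items.

Apply Lemma B2, and then apply Lemma B1 to the first $\lfloor T/2\rfloor$ and the last $\lfloor T/2\rfloor$ periods. Averaged over the labels, the expected cost is at least $(15/16)(7/8)>0.82$. Some choice of labels therefore gives expected loss at least $0.82-\theta\ge3/4$. □

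*Proof of (b).* Take $M=\lceil2s^2/\theta\rceil$, $L=KS\le200s^2/\theta$ and $T=2L$. A disturbance is either one item or a blank. In period $k\le L$, the two actions are to stock or not to stock item $k$. They have no effect once $M$ items are stocked, or after period $L$. In the last $L$ periods, only the first $2s$ nonblank disturbances count. The cost is one if an unstocked item occurs twice among them, and zero otherwise.

For an arbitrary law, stock the items whose probability given a nonblank exceeds $1/M$. The expected cost is at most $\binom{2s}2/M\le\theta$.

For the hard laws, a disturbance is a random item with probability $4s/L$ and is blank otherwise. The stocking decisions depend on the $N$ paths and on the first half of the current path. The expected number of items in these observations is at most $8s(N+1)\le K/64$. So there are at most $K/4$ of them with probability at least $15/16$.

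By Chebyshev's inequality, the last $L$ periods contain at least $2s$ items with probability at least $1-1/s\ge63/64$. Lemmas B1 and B2 give an average expected cost of at least $(15/16)^2(63/64)(7/8)>3/4$. For some choice of labels, the expected loss is at least $3/4-\theta\ge2/3$. □

## Appendix C. Proof of Theorem 3.4

Januszkiewicz and Świątkowski (2006, Section 19) construct, in every dimension, finite simplicial pseudomanifolds without boundary that are flag and have no induced 4-cycle. In terms of graphs, for every $q\ge2$ there is a finite nonempty graph $\Gamma_q$ such that

(i) $\Gamma_q$ has no induced 4-cycle;

(ii) every maximal clique has exactly $q$ vertices;

(iii) every clique with $q-1$ vertices lies in exactly two maximal cliques.

Let $\Xi$ be the vertex set of the disjoint union of these graphs. The actions are the cliques $a$, and the cost is $\mathbf 1\{\xi\notin a\}$. Thus $J^*_\mu=1-w(\mu)$, where $w(\mu)=\sup_a\mu(a)$.

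The following count is due in essence to Farber (1989).

**Lemma C1:** A graph on $p\ge1$ vertices with no induced 4-cycle has at most $\binom p2+1$ maximal cliques.

*Proof.* The case $p=1$ is clear. For $p>1$, delete a vertex $v$. The map $a\mapsto a\setminus\{v\}$ is injective on maximal cliques. If the image of $a$ is not maximal in the smaller graph, then $v\in a$, and $a\setminus\{v\}$ can be extended by a vertex $v'$ not adjacent to $v$.

The common neighbors of $v$ and $v'$ form a clique, since there is no induced 4-cycle. By maximality, $a$ consists of $v$ and these common neighbors. So there are at most $p-1$ such cliques $a$, and the claim follows by induction. □

*The bias.* Put $e_n=E\,w(\hat\nu_n)\ge w(\nu)$. Take independent samples $Y_1,\dots,Y_n$ and $Y'_1,\dots,Y'_n$, and let $\hat\nu_{2n}$ be their joint empirical law. Then

$$w(\hat\nu_n)\le w(\hat\nu_{2n})+\max_a\frac1{2n}\sum_{i=1}^n\big(\mathbf 1\{Y_i\in a\}-\mathbf 1\{Y_i'\in a\}\big),$$

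where $a$ ranges over the maximal cliques of the graph induced on all the sampled vertices. By Lemma C1 there are at most $4n^2$ of them.

Swapping $Y_i$ and $Y_i'$ independently at random leaves both this family and the law of the sample unchanged. Under the swaps, each normalized sum is centered and sub-Gaussian with variance parameter $1/(4n)$. The usual bound for the expected maximum gives $e_n-e_{2n}\le\sqrt{\log(2n)/n}$.

Since $\Xi$ is countable, $\hat\nu_n\to\nu$ in total variation, so $e_n\to w(\nu)$. Summing over the sample sizes $2^jn$ gives

$$0\le e_n-w(\nu)\le\sqrt{\frac{\log(2n)}n}\,\sum_{j\ge0}\sqrt{\frac{j+1}{2^j}}\le7\sqrt{\frac{\log(2n)}n}.$$

The last step is the Cauchy–Schwarz inequality, which bounds the series by $(1-2^{-1/2})^{-3/2}<7$.

*The loss.* This part follows the argument of Brukhim et al. (2022). Choose a maximal clique $b$ of $\Gamma_q$ uniformly at random, and let $\nu$ be uniform on $b$. Then $J^*_\nu=0$. Given $N<q$ observations forming a set $\tau$, the clique $b$ is uniform among the maximal cliques that contain $\tau$.

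Consider the pairs $(b,v)$ with $b\supseteq\tau$ maximal and $v\in b\setminus\tau$. By (iii), exactly one other maximal clique contains $b\setminus\{v\}$. Write it as $b'=(b\setminus\{v\})\cup\{v'\}$. The map $(b,v)\mapsto(b',v')$ is an involution of these pairs with no fixed point.

By (ii), $v$ and $v'$ are not adjacent, so no action contains both. Every action therefore misses $v$ for at least half of the pairs. Its conditional expected cost is at least $(q-|\tau|)/(2q)$. Hence $\rho_N\ge(1-N/q)/2$, and letting $q\to\infty$ completes the proof. □
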